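# A Short Covering Proof of the Regret Bound for Bilevel Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilevel problem, a leader's choices are restricted by a follower's optimal response. For noisy blackbox problems of this kind, Chew, Nguyen and Low (2025) state a cumulative regret bound for their algorithm BILBO and derive it through seven lemmas. We give a self-contained proof from one observation: the gap between each function value and its target is covered by at most two confidence intervals, and BILBO measures the widest interval of the longest cover. The factor $4|\mathcal F|$ in the bound improves to $|\mathcal F|+3$.

The proof allows arbitrary constraints at both levels if the follower's solution set is read literally as printed. If that set is read as the usual constrained maximization, the proof needs the lower-level constraints not to bind at the solution. We show that the unrestricted statement is then false, both for BILBO and for every other algorithm. A small change to BILBO restores it up to an instance-dependent polylogarithmic term.

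## 1. Introduction

A toll operator sets prices, and drivers then choose their routes. To evaluate a price, the operator must also solve the drivers' problem. When both objectives and all constraints are known only through expensive noisy measurements, a learner must decide where to measure and which function to measure.

BILBO (Chew et al., 2025) makes both decisions from Gaussian process confidence bounds. Its main guarantee, Theorem 4.9 of that paper, says that with probability at least $1-\delta$,

$$R_T\le\sqrt{4T|\mathcal F|\,\beta_T\max_{h\in\mathcal F}C_h\gamma_{h,T}}. \tag{1.1}$$

The published argument derives a separate regret inequality for each kind of function. It then combines these inequalities by cases, according to the function and the point being measured.

**Contributions.** We shorten this argument and clarify its scope.

- **A covering proof.** One inclusion of intervals (Lemma 4.4) replaces the seven lemmas and their case distinctions. It gives (1.1) for the unchanged algorithm, with a smaller constant (Theorem 4.5).
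- **Limits of the statement.** The published notation leaves open how lower-level constraints act and at which of two points regret is charged. If the constraints may bind, or if regret is charged at the reassigned point, no algorithm satisfies (1.1) in general (Proposition 5.2).
- **A repair.** With binding constraints, a variant of BILBO satisfies (1.1) for all sufficiently large $T$ (Theorem 5.4).

Appendix A lists the notation and Appendix B contains the proofs. The proof of the main theorem is B.1–B.2 and does not use Section 5.

## 2. Related Work

**Bilevel Bayesian optimization.** The algorithm, the regret and the bound (1.1) are due to Chew et al. (2025). The elementary comparisons of confidence bounds in our proof also occur in theirs. Our contribution to the proof is to recast the query rule and the regret as a single covering statement. Kanayama et al. (2025) propose an information-theoretic alternative to BILBO, and Baumann et al. (2026) analyze inexact lower-level solves. We know of no other proof of (1.1) and no earlier counterexample.

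**Confidence-bound methods.** The confidence event and the bound on summed variances come from Srinivas et al. (2010), and we reprove both. Optimistic feasible sets appear in Xu et al. (2023) and Nguyen et al. (2024), and the latter also select one function per round. Measuring the more uncertain of two competing points is familiar from best-arm identification (Gabillon et al., 2012). Our repair certifies feasibility by lower confidence bounds, as in safe optimization (Sui et al., 2015).

**Hardness of leader–follower learning.** Small errors in a follower's payoffs can change the leader's value substantially (Bai et al., 2021), as can small lower-level constraint violations (Beck et al., 2023). Donahue et al. (2024) prove lower bounds of order $T$ and $T^{2/3}$ for other Stackelberg benchmarks. Proposition 5.2 applies the same classical two-point testing method to BILBO's regret under a fixed Gaussian prior.

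## 3. Preliminaries

**Bilevel optimization.** Let $\mathcal X$ and $\mathcal Z$ be finite, and write $p=(x,z)$. The set $\mathcal F=\{F,f\}\cup\mathcal C_{\rm up}\cup\mathcal C_{\rm lo}$ consists of the upper- and lower-level objectives and constraints. A constraint $c$ holds at $p$ if $c(p)\ge0$. Let $\mathcal Z(x)$ be the set of $z$ for which all lower-level constraints hold at $(x,z)$.

Equation (3.3) of Chew et al. defines the follower's solution set as

$$\mathcal P(x)=\{\arg\max\nolimits_{z\in\mathcal Z}f(x,z)\mid c(x,z)\ge0\ \ \forall c\in\mathcal C_{\rm lo}\}.$$

This has two readings.

- *Filtered:* $\mathcal P(x)=\mathcal Z(x)\cap\arg\max_{z\in\mathcal Z}f(x,z)$. This is the literal one.
- *Constrained:* $\mathcal P(x)=\arg\max_{z\in\mathcal Z(x)}f(x,z)$. This is the usual one, and was probably intended.

In either reading, $z^*(x)$ denotes an element of $\mathcal P(x)$. A solution $p^*=(x^*,z^*)$ maximizes $F$ subject to $z\in\mathcal P(x)$ and the upper-level constraints. We call it *nonbinding* if

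$$f(p^*)=\max_{z\in\mathcal Z}f(x^*,z). \tag{N}$$

Condition (N) is automatic in the filtered reading. It is also automatic whenever $\mathcal C_{\rm lo}=\emptyset$.

**Gaussian process.** The functions $h\in\mathcal F$ are drawn from independent Gaussian processes with known means and kernels $k_h$. We use the normalization $k_h(p,p)\le1$ of Srinivas et al., which the constant $C_h$ in (1.1) presupposes. Each round measures one function $h$ at one point, with independent $\mathcal N(0,\sigma_h^2)$ noise. Before round $t$, the posterior mean and standard deviation are $\mu_{h,t-1}$ and $\sigma_{h,t-1}$. Set

$$\beta_t=2\log\frac{|\mathcal F||\mathcal X||\mathcal Z|\pi^2t^2}{6\delta},\qquad C_h=\frac8{\log(1+\sigma_h^{-2})},$$

$$\gamma_{h,T}=\max_K\tfrac12\log\det(\mathbf I+\sigma_h^{-2}K),\qquad G_T=\beta_T\max_{h\in\mathcal F}C_h\gamma_{h,T}.$$

Here $K$ ranges over the $k_h$-kernel matrices of lists of at most $T$ points, with repetitions allowed. Such a matrix has rank at most $|\mathcal X||\mathcal Z|$ and trace at most $T$, so $\gamma_{h,T}=O(\log T)$ on a fixed domain.

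Initial observations are absorbed into the prior. This decreases each kernel in the positive semidefinite order, so it cannot increase $\gamma_{h,T}$.

**Regrets.** At the point $p_t=(x_t,z_t)$, each function has a *target*:

$$\tau_F=F(p^*),\qquad \tau_f=f(x_t,z^*(x_t)),\qquad \tau_c=0\ \text{ for each constraint }c.$$

The *gap* of $h$ is the interval $[h(p_t),\tau_h]$, which is empty if $h(p_t)>\tau_h$. If $\mathcal P(x_t)=\emptyset$, the lower-level regret is undefined and we take the gap of $f$ to be empty. The instantaneous regret $r_t$ of Chew et al. is exactly the length of the longest gap, and $R_T=\sum_{t\le T}r_t$.

## 4. Bilevel Bayesian optimization by covering

We restate BILBO in Definitions 4.1–4.3 without changing its behavior. Lemma 4.4 is the covering statement, and Theorem 4.5 is the regret bound. Ties may be broken arbitrarily.

**Definition 4.1 (Confidence intervals).** Let $I_{h,t}(p)=[l_{h,t}(p),u_{h,t}(p)]$ have midpoint $\mu_{h,t-1}(p)$ and width $w_{h,t}(p)=2\beta_t^{1/2}\sigma_{h,t-1}(p)$. Let $\mathcal E$ be the event that $h(p)\in I_{h,t}(p)$ for all $h$, $p$ and $t$.

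### 4.1. Trusted sets and query point selection

**Definition 4.2 (Selected point and rival).** Let $\mathcal S_t^+$ consist of the points where $u_{c,t}\ge0$ for every constraint $c$. Define $\mathcal S^+_{{\rm lo},t}$ in the same way using only lower-level constraints. Put

$$\bar z_t(x)\in\arg\max_{z:\,(x,z)\in\mathcal S^+_{{\rm lo},t}}u_{f,t}(x,z),$$

$$\mathcal P_t^+=\{(x,z)\in\mathcal S^+_{{\rm lo},t}: u_{f,t}(x,z)\ge l_{f,t}(x,\bar z_t(x))\}.$$

The *selected point* $p_t=(x_t,z_t)$ maximizes $u_{F,t}$ over $\mathcal S_t^+\cap\mathcal P_t^+$. Its *rival* is $\bar p_t=(x_t,\bar z_t(x_t))$.

### 4.2. Function query

**Definition 4.3 (Covers and measurement).** Let $Q_{f,t}=\{p_t,\bar p_t\}$, and let $Q_{h,t}=\{p_t\}$ for $h\ne f$. The *cover* of $h$ consists of the intervals $I_{h,t}(q)$ with $q\in Q_{h,t}$. The largest total width of a cover is

$$e_t=\max_{h\in\mathcal F}\sum_{q\in Q_{h,t}}w_{h,t}(q).$$

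BILBO takes a function $h_t$ attaining this maximum. It measures $h_t$ at a point $q_t\in Q_{h_t,t}$ whose interval is widest.

These sums are the estimated regrets $\bar r_{h,t}$ of Chew et al. Their indicator term is accounted for because $Q_{f,t}$ is a set, and their conditional reassignment is the choice of $q_t$.

Chew et al. use one symbol for both $p_t$ and $q_t$. We charge regret at $p_t$, as their Lemma C.3 does. Proposition 5.2(ii) shows that (1.1) fails if regret is charged at $q_t$.

**Lemma 4.4 (Covering).** Suppose that $\mathcal E$ holds and the problem has a solution satisfying (N). Then $p_t$ is defined in every round, and for every $h\in\mathcal F$,

$$[h(p_t),\tau_h]\subseteq\bigcup_{q\in Q_{h,t}}I_{h,t}(q).$$

See Appendix B.1 for the proof. Taking lengths bounds the regret by the one interval that is actually measured:

$$r_t\le e_t\le|Q_{h_t,t}|\;w_{h_t,t}(q_t). \tag{4.1}$$

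### 4.3. Regret bound

**Theorem 4.5.** Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds. If the problem has a solution satisfying (N), then for all $T\ge1$ BILBO has

$$R_T\le\sqrt{(|\mathcal F|+3)\,T\,G_T}\le\sqrt{4T|\mathcal F|\,\beta_T\max_{h\in\mathcal F}C_h\gamma_{h,T}}.$$

In particular, (1.1) holds with arbitrary constraints in the filtered reading. It also holds in the constrained reading when $\mathcal C_{\rm lo}=\emptyset$.

The proof, in Appendix B.2, squares (4.1) and sums over rounds. It bounds $\sum_te_t$ as well as $R_T$. Hence the selected point with the smallest $e_t$ has regret at most $\sqrt{(|\mathcal F|+3)G_T/T}$, which recovers the simple regret bound of Chew et al. (their Lemma 4.10).

Lemma 4.4 does the work of their Lemmas 4.4, 4.6, 4.8 and C.1–C.4. We never need to ask whether $p_t=\bar p_t$ or whether a reassignment occurred.

We also avoid the step in their Appendix C.4 that bounds $\sum_t\max_h\sigma^2_{h,t-1}$ by $\sum_t\sigma^2_{h_t,t-1}$. That step is repairable but invalid as written, because two narrower intervals for $f$ can outweigh one wider interval for $F$.

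## 5. Counterexamples and a repair

This section uses the constrained reading and does not assume (N).

### 5.1. Counterexamples

Lemma C.2 of Chew et al. uses the inequality $f(p^*)\ge f(x^*,\bar z_t(x^*))$. It can fail when $\bar z_t(x^*)$ is infeasible, and BILBO may then discard the solution forever.

**Example 5.1.** Take one lower-level constraint $c$ and no upper-level constraint. Let $\theta\sim\mathcal N(0,1)$, and let every other value below have prior variance zero.

| point | $F$ | $f$ | $c$ |
|---|---|---|---|
| $(1,a)$ | 2 | 0 | 1 |
| $(1,b)$ | 0 | 1 | $\theta$ |
| $(2,a)$ | 0 | 0 | 1 |
| $(2,b)$ | 1 | 1 | 1 |

As long as $\theta$ is unmeasured, $u_{c,t}(1,b)>0$. Thus $\mathcal P_t^+=\{(1,b),(2,b)\}$ and $p_t=\bar p_t=q_t=(2,b)$, so $\theta$ is never measured. If $\theta<0$, the solution is $(1,a)$ and $R_T=T$. Therefore (1.1) fails for every $\delta<1/2$ and all large $T$.

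The failure is not specific to BILBO or to degenerate priors. Below, an *algorithm* is any adaptive rule that, in each round, names a point at which regret is charged and makes one measurement. It may be randomized and may depend on $T$ and $\delta$.

**Proposition 5.2.** Let $|\mathcal X|=1$ and $|\mathcal Z|=2$. Fix nondegenerate Gaussian priors and unit noise variance. There is $\kappa>0$ such that the following hold for every algorithm and every perfect cube $T\ge8$.

(i) With one lower-level constraint and no other constraint, the event that the problem has a solution and $R_T\ge T/2$ has probability at least $\kappa T^{-1/2}$.

(ii) With no constraints, if regret is charged at the measured point, then $R_T\ge T^{2/3}/8$ with probability at least $\kappa T^{-1/3}$.

See Appendix B.3 for the proof. For $\delta=1/T$, the right side of (1.1) is $O(\sqrt T\log T)$. For large $T$, both regrets exceed this value with probability greater than $\delta$. So no algorithm satisfies (1.1) for all $T$ and $\delta$ in either setting.

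### 5.2. Binding lower-level constraints

Example 5.1 suggests that a rival should eliminate other points only once it is known to be feasible.

**Definition 5.3 (Guarded BILBO).** Call $x$ *unsettled* in round $t$ if $l_{c,t}(x,\bar z_t(x))<0$ for some $c\in\mathcal C_{\rm lo}$. Make two changes to BILBO:

- At unsettled $x$, omit the test on $f$ from the definition of $\mathcal P_t^+$.
- For $c\in\mathcal C_{\rm lo}$, use $Q_{c,t}=\{p_t,\bar p_t\}$.

This is BILBO itself when $\mathcal C_{\rm lo}=\emptyset$. Otherwise, put

$$\rho=\min_{c\in\mathcal C_{\rm lo},\,p}|c(p)|,\qquad D=\max f-\min f,\qquad M=|\mathcal F|+3+3|\mathcal C_{\rm lo}|.$$

If the lower-level constraints have positive prior variance at every point, then $\rho>0$ almost surely.

**Theorem 5.4.** With probability at least $1-\delta$, the following holds. If the problem has a solution and $\rho>0$, then for all $T\ge1$ guarded BILBO has

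$$R_T\le\sqrt{MTG_T}+DMG_T/\rho^2.$$

See Appendix B.4 for the proof. Since $M\le4|\mathcal F|-3$ and $G_T=O(\log^2T)$, this implies (1.1) once $T$ exceeds a threshold depending on the instance.

## 6. Future Work

Proposition 5.2(ii) gives only a lower bound for regret at measured points, and we have not determined BILBO's rate under that convention. On continuous domains the margin $\rho$ is typically zero, so binding constraints there call for a different assumption or a different notion of regret.

## 7. Conclusion

BILBO's regret is the length of a gap covered by at most two confidence intervals, and its query rule measures an interval at least half that long. This gives the published bound with a smaller constant. With binding lower-level constraints the published bound is false in general, but the same covering argument proves an instance-dependent replacement.

## A. Table of Notations

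| Symbol | Meaning |
|---|---|
| $p^*$ | bilevel solution |
| $p_t,\ \bar p_t,\ q_t$ | selected point, rival, measured point |
| $h_t$ | measured function |
| $\tau_h$ | target of $h$ in the current round |
| $I_{h,t},\ w_{h,t}$ | confidence interval and its width |
| $Q_{h,t}$ | points whose intervals form the cover of $h$ |
| $e_t$ | largest total width of a cover |
| $G_T$ | $\beta_T\max_hC_h\gamma_{h,T}$ |

## B. Proofs

### B.1. Proof of Lemma 4.4

Fix a round and drop the index $t$. On $\mathcal E$, any point satisfying a constraint $c$ has $u_c\ge0$. Moreover, (N) gives

$$l_f(x^*,\bar z(x^*))\le f(x^*,\bar z(x^*))\le f(p^*)\le u_f(p^*). \tag{B.1}$$

So $p^*\in\mathcal S^+\cap\mathcal P^+$, and the selected point $p=(x,z)$ exists. Also $(x,z^*(x))\in\mathcal S^+_{\rm lo}$ whenever $z^*(x)$ exists. The choices of $p$ and $\bar p$ therefore give

$$\tau_c\le u_c(p),\qquad \tau_F\le u_F(p^*)\le u_F(p),\qquad \tau_f\le u_f(x,z^*(x))\le u_f(\bar p).$$

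Thus the cover of each $h$ reaches at least as high as $\tau_h$, and on $\mathcal E$ it contains $h(p)$. Its union is an interval, because $p\in\mathcal P^+$ implies that $I_f(p)$ and $I_f(\bar p)$ share the point $u_f(p)$. Hence it contains $[h(p),\tau_h]$. ∎

### B.2. Proof of Theorem 4.5

*Confidence.* Given the past, $h(p)$ is Gaussian with mean $\mu_{h,t-1}(p)$ and standard deviation $\sigma_{h,t-1}(p)$. By the Gaussian tail bound, it lies outside $I_{h,t}(p)$ with probability at most $e^{-\beta_t/2}$. Summing over $h$, $p$ and $t$ gives

$$\Pr(\mathcal E^c)\le\sum_{t\ge1}\frac{6\delta}{\pi^2t^2}=\delta.$$

*Measured widths.* Fix $h$. Let $K$ be the kernel matrix of the points where $h$ is measured up to round $T$. Let $s_i^2\le1$ be the posterior variance at the $i$-th of these points, just before that measurement.

The successive Schur complements of $\sigma_h^2\mathbf I+K$ are $\sigma_h^2+s_i^2$, and their product is its determinant. This identity is algebraic, so it holds for adaptively chosen points. By concavity of the logarithm,

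$$\log(1+\sigma_h^{-2})\sum_is_i^2\le\sum_i\log(1+\sigma_h^{-2}s_i^2)=\log\det(\mathbf I+\sigma_h^{-2}K)\le2\gamma_{h,T}.$$

Since $\beta_t\le\beta_T$, it follows that

$$\sum_{t\le T:\,h_t=h}w_{h,t}(q_t)^2\le4\beta_T\sum_is_i^2\le\beta_TC_h\gamma_{h,T}\le G_T. \tag{B.2}$$

*Summation.* We have $|Q_{f,t}|^2\le4$, and $|Q_{h,t}|=1$ for the other $|\mathcal F|-1$ functions. On $\mathcal E$, (4.1), Cauchy–Schwarz and (B.2) give

$$R_T^2\le\Big(\sum_{t\le T}e_t\Big)^2\le T\sum_{t\le T}e_t^2\le T\,(|\mathcal F|+3)\,G_T.\qquad∎$$

### B.3. Proof of Proposition 5.2

Call the two points $a$ and $b$. For each function and each point, draw in advance the sequence of answers to successive measurements. Let $N$ count the rounds $t\le T$ in which regret is charged at $b$. Fix $F(a)\in[2,3]$ and $F(b),f(a)\in[0,1]$.

*Setting (i).* Also fix $f(b)\in[2,3]$ and $c(a)\in[0,1]$. Put

$$\theta=c(b),\qquad n=T,\qquad A=\{N>T/2\}.$$

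If $\theta>0$, the solution is $b$, and each round at $a$ costs at least 1 through $f$. If $\theta<0$, the solution is $a$, and each round at $b$ costs at least 1 through $F$.

*Setting (ii).* Put

$$\theta=f(b)-f(a),\qquad n=T^{2/3}\le T/2,\qquad A=\{N>n\}.$$

If $\theta>0$, each round at $a$ costs $\theta$ through $f$. If $\theta<0$, each round at $b$ costs at least 1 through $F$.

*Both settings.* Let $\frac1{4\sqrt n}\le\varepsilon\le\frac1{2\sqrt n}$. The claimed regret occurs on $A$ when $\theta=-\varepsilon$, and on $A^c$ when $\theta=\varepsilon$. In (ii), the latter uses $(T-n)\varepsilon\ge T^{2/3}/8$.

Only one answer sequence has a law that depends on $\theta$, and $A$ depends on that sequence only through its first $n$ entries. In (i), this is because there are only $n$ rounds. In (ii), $A$ is decided before an $(n+1)$-th measurement at $b$ is answered.

Let $\Phi$ be the standard normal distribution function. Under $\theta=\pm\varepsilon$, the laws of these $n$ entries have total variation distance $2\Phi(\varepsilon\sqrt n)-1\le\varepsilon\sqrt n\le\frac12$. Hence

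$$\Pr\nolimits_{\theta=-\varepsilon}(A)+\Pr\nolimits_{\theta=\varepsilon}(A^c)\ge\tfrac12.$$

All function values used lie in $[-1,3]$. On the corresponding cube, their joint prior density is at least some $\kappa_0>0$ in both settings. Integrate over the fixed values, which fill a box of volume 1, and over $\varepsilon$. The claimed regret has probability at least $\kappa_0/(8\sqrt n)$, so $\kappa=\kappa_0/8$ works. ∎

### B.4. Proof of Theorem 5.4

The bound on $\Pr(\mathcal E^c)$ and inequality (B.2) hold for any query rule. Work on $\mathcal E$.

If $x^*$ is unsettled, $p^*$ faces no test on $f$. Otherwise $(x^*,\bar z_t(x^*))$ satisfies the lower-level constraints, so (B.1) holds without (N). In both cases $p^*\in\mathcal S_t^+\cap\mathcal P_t^+$.

The rest of B.1 now covers every gap, except possibly the gap of $f$ when $x_t$ is unsettled. That gap has length at most $D$. In such a round, for some $c\in\mathcal C_{\rm lo}$, the interval $I_{c,t}(\bar p_t)$ contains both $0$ and $c(\bar p_t)$, so $e_t\ge\rho$. Therefore, in every round,

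$$r_t\le e_t+De_t^2/\rho^2.$$

At most $1+|\mathcal C_{\rm lo}|$ functions have covers with two intervals. The second inequality of (4.1) and (B.2) thus give $\sum_{t\le T}e_t^2\le MG_T$. Summing the last display and applying Cauchy–Schwarz to $\sum_te_t$ completes the proof. ∎
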